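# From the Perceptron Algorithm to an Optimal Method: Exploring Gradient Descent with Orthogonal Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many passes over the data are needed to separate $n$ samples of norm at most $R$ with margin $\mu$. Tyurin (2024) showed that logistic regression with gradient descent (LR+GD) and an infinitely large step size needs at most $nR^2/\mu^2$ iterations, and that a normalized version needs at most $R^2/\mu^2$. Later work on matrix games found the complexity to be $(R/\mu)^{2/3}$ up to polylogarithmic factors. We determine it up to a universal constant. First, we give a method, Orthogonal Perceptron, that finds a separator after
$$O\Big(\min\Big\{\frac{R^2}{\mu^2},\ \Big(\frac{R\log n}{\mu}\Big)^{2/3}\Big\}\Big)$$
iterations, each using two products with the data matrix, as in LR+GD. Second, we prove a matching lower bound for all deterministic methods, in high dimension and for every $n\ge R^2/\mu^2$. Third, we show that the exponent $2/3$ is already attainable in the span of ordinary logistic gradients, whereas LR+GD with large step sizes can require $\Omega(nR^2/\mu^2)$ iterations.

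## 1 Introduction

Let $\{(a_i,y_i)\}_{i=1}^n$, $n\ge2$, be a dataset with features $a_i\in\mathbb R^d$ and labels $y_i\in\{-1,1\}$. Our task is to
$$\text{find }\theta\in\mathbb R^d\text{ with } y_ia_i^\top\theta>0\text{ for every } i\in[n].\tag{1}$$
We call such a $\theta$ a *separator* and work under the usual margin condition.

**Assumption 1.1.** $\mu:=\max_{\|\theta\|=1}\min_{i\in[n]}y_ia_i^\top\theta>0.$

Let $\theta_*$ attain this maximum, and let $R$ be a known upper bound on $\max_i\|a_i\|$. Put
$$z_i:=y_ia_i/R,\qquad \rho:=\mu/R,$$
so that $\|z_i\|\le1$ and $z_i^\top\theta_*\ge\rho$. Let $Z\in\mathbb R^{n\times d}$ have rows $z_i^\top$. A common proxy for (1) is the logistic loss
$$f(\theta):=\frac1n\sum_{i=1}^n\ell(y_ia_i^\top\theta),\qquad \ell(m):=\log(1+e^{-m}).$$

### 1.1 Gradient Descent and the Cost of an Iteration

The iteration
$$\theta_{t+1}=\theta_t-\gamma\nabla f(\theta_t),\qquad\theta_0=0,\tag{LR+GD}$$
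reads the data twice. It computes the margins through a product $Zx$, and then a weighted sum of samples $Z^\top p$. The perceptron and its batch, normalized and accelerated versions read the data in the same way.

Following Kornowski and Shamir (2026), we define a *query* as a pair $(p,x)\in\mathbb R^n\times\mathbb R^d$, answered by $(Z^\top p,Zx)$. A *deterministic method* chooses its queries and its output as arbitrary functions of the earlier answers.

> **How many queries are needed to solve (1), and how much must normalized gradient descent be changed to attain this number?**

### 1.2 Previous Work

**Large step sizes and the perceptron.** The perceptron solves (1) in $R^2/\mu^2$ steps (Novikoff 1962). Wu et al. (2024) analyzed LR+GD with arbitrary step sizes. Tyurin (2024) proved that it becomes a batch perceptron as $\gamma\to\infty$, with complexity between $\Omega(n)$ and $nR^2/\mu^2$. Theorem 6.1 of that paper gives its best rate: Normalized LR+GD solves (1) within
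$$\frac{R^2}{\mu^2}+\frac{2\log(2n-1)}{\gamma\mu^2}\tag{2}$$
iterations. Zhang et al. (2025) obtained $R^2/\mu^2$ with another adaptive step size. They also proved the lower bound $\Omega(\min\{R^2/\mu^2,\log n\})$ for *first-order batch methods*, whose iterates lie in the span of past gradients of a fixed loss.

For $d=2$, the unstable phase of LR+GD lasts $\widetilde\Theta(nR/\mu+R^2/\mu^2)$ steps in the worst case (Crawshaw and Liu 2026). Higher dimensions are studied by Gong and Li (2026), Wen, Wen, and Teng (2026), and Musat and Boumal (2026).

**Acceleration and matrix games.** Accelerated perceptrons need $O(R\sqrt{\log n}/\mu)$ iterations (Soheili and Peña 2012; Wang et al. 2022; see also Ji, Srebro, and Telgarsky 2021). The best query bound we know of is $\widetilde O((R/\mu)^{2/3})$, due to Karmarkar, O'Carroll, and Sidford (2026a). It hides polylogarithmic factors in $n$, $d$ and $R/\mu$. Their method combines a multi-point proximal loop, a bisection search, and a mirror-prox solver that learns a model of $Z$. The same authors (2026b) gave randomized methods with fast running time.

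In the other direction, Kornowski and Shamir (2026) proved that deterministic methods need $\Omega((R/\mu)^{2/3}/\log^{1/3}(nd))$ queries. Wu and Fang (2026) gave lower bounds for randomized game solvers, with further logarithmic losses. The exponent $2/3$ is therefore known. However, these lower bounds do not grow with $n$, and they differ from the upper bound by polylogarithmic factors.

## 2 Contributions

**1)** Our main result improves (2) to $O(T_*)$, where
$$T_*:=\min\Big\{\frac{R^2}{\mu^2},\ \Big(\frac{R\log n}{\mu}\Big)^{2/3}\Big\}.$$
Up to a constant, this is never worse than any upper bound above. It has no factor of $\log d$ or $\log(R/\mu)$, and the constants are small and explicit (Section 4).

**2)** We prove that every deterministic method needs more than $T_*/16$ queries when $n\ge R^2/\mu^2$ and the dimension is high enough. The complexity of (1) is thus $\Theta(T_*)$, including the power of $\log n$. The condition on $n$ holds whenever (2) is at most $n$, the cost of reading the samples one by one (Section 5).

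**3)** We sharpen the picture for the logistic loss itself. The bound $nR^2/\mu^2$ for LR+GD with large step sizes is tight already for $d=3$ (Section 3). Searching over the span of past logistic gradients gives $\widetilde O((R/\mu)^{2/3})$ iterations (Section 6). To our knowledge, the best previous rate for first-order batch methods was $\widetilde O(R/\mu)$.

**4)** A variant of our method finds the maximum margin to accuracy $\varepsilon R$ in $O((\log n/\varepsilon)^{2/3})$ iterations (Section 7).

## 3 LR+GD with Large Step Sizes Needs $nR^2/\mu^2$ Iterations

The limit of LR+GD is the method
$$\hat\theta_0=0,\quad \hat\theta_1=\frac1{2n}\sum_{i=1}^ny_ia_i,\quad \hat\theta_{t+1}=\hat\theta_t+\frac1n\sum_{i:\,y_ia_i^\top\hat\theta_t\le0}y_ia_i\quad(t\ge1).\tag{Batch Perceptron}$$
More precisely, call a dataset *non-degenerate* if $\sum_i(\frac12+k_i)z_i^\top z_j\ne0$ for all $j\in[n]$ and all integers $k_i\ge0$. For such separable data, $\theta_t/\gamma\to\hat\theta_t$ for every $t$ as $\gamma\to\infty$ (Tyurin 2024, Theorem 3.2).

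**Theorem 3.1.** *Let $n\ge4$ and let $\mu\in(0,1/3)$ be transcendental. There is a non-degenerate dataset in $\mathbb R^3$ with margin $\mu$ and $1\le\max_i\|a_i\|^2\le2$ on which Batch Perceptron needs more than $n/(900\mu^2)$ iterations to solve (1). The same holds for LR+GD with every sufficiently large $\gamma$.*

*Proof.* Write $n=3k+j$ with $k$ odd and $1\le j\le6$, so that $k\ge n/9$. With all labels equal to $1$, take

- $k$ copies of $a_+=(\mu,2\mu,1)$,
- $2k$ copies of $a_-=(\mu,2\mu,-1)$,
- $j$ copies of $a_0=(\mu,-\sqrt2\mu,0)$.

All first coordinates equal $\mu$, and $(\mu,0,0)$ lies in the convex hull, so the margin is $\mu$. Put $c=2\sqrt2-1>1.8$. For $\theta=Aa_++Ba_-+Ma_0$,
$$a_\pm^\top\theta=\mu^2\big(5(A+B)-cM\big)\pm(A-B),\qquad a_0^\top\theta=\mu^2\big(3M-c(A+B)\big).$$

In the definition of non-degeneracy, $A,B,M$ are positive rationals, with $A\in\frac12+\mathbb Z$ and $B\in\mathbb Z$. The first expression is nonzero because $A\ne B$ and $\mu$ is transcendental. The second is nonzero because $c$ is irrational.

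Batch Perceptron updates identical samples together. Hence, for $t\ge1$, the vector $n\hat\theta_t$ has the form above with $A\in k(\frac12+\mathbb Z)$, $B\in k\mathbb Z$ and $0<M\le6t$. In particular, $|A-B|\ge k/2$. If $\hat\theta_t$ is a separator, then $5\mu^2(A+B)>k/2$ and $M>0.6(A+B)$. Thus $t>k/(100\mu^2)\ge n/(900\mu^2)$.

By non-degeneracy, every $\hat\theta_t$ with $1\le t\le n/(900\mu^2)$ gives some sample a strictly negative margin. The claim for LR+GD follows from $\theta_t/\gamma\to\hat\theta_t$. ∎

## 4 A New Method, Orthogonal Perceptron, Yields the Rate $(R\log n/\mu)^{2/3}$

Normalized LR+GD removes the factor $n$ by moving along a convex combination of the samples. We keep this feature and make two changes.

First, after computing $Zv$ for a direction $v$, we store it. We can then optimize over all past directions without reading the data again. Second, we reduce the weight of each sample according to how much of it lies in the explored subspace.

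For a subspace $V_t$ with orthogonal projector $P_t$, define
$$F_t(\theta):=\log\sum_{i=1}^n\exp\Big(-z_i^\top\theta-\tfrac14\|P_tz_i\|^2\Big).$$
Then $-\nabla F_t(\theta)=\sum_ip_iz_i$, where $p$ is the probability vector proportional to the summands.

> **Orthogonal Perceptron.** Fix a tolerance $\varepsilon>0$ and set $V_0=\{0\}$, $\theta_0=0$. For $t=0,1,\dots$, while $\theta_t$ is not a separator:
>
> 1. Compute $g_t=-\nabla F_t(\theta_t)$, $\;h_t=g_t-P_tg_t$, and $v_{t+1}=h_t/\|h_t\|$.
> 2. Set $V_{t+1}=V_t+\operatorname{span}\{v_{t+1}\}$ and store $Zv_{t+1}$.
> 3. Set $\theta=\theta_t+\frac12v_{t+1}$. While $\theta$ is not a separator and $\|P_{t+1}\nabla F_{t+1}(\theta)\|>\varepsilon$, take the *inner step* $\theta\leftarrow\theta-P_{t+1}\nabla F_{t+1}(\theta)$. Call the result $\theta_{t+1}$.

For $\theta\in V_t$, the stored columns $Zv_1,\dots,Zv_t$ determine the margins $Z\theta$, the numbers $\|P_tz_i\|^2$, and the coordinates of $P_t\nabla F_t(\theta)$. An iteration therefore uses exactly one product with $Z^\top$ and one with $Z$.

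**Theorem 4.1.** *Let Assumption 1.1 hold and $0<\varepsilon<\rho=\mu/R$. Every iterate of Orthogonal Perceptron satisfies*
$$\frac1n\sum_{i=1}^n e^{-z_i^\top\theta_t}\le\exp\Big(\frac14-\frac{\rho-\varepsilon}{2}\,t^{3/2}\Big).\tag{3}$$
*The method solves (1) after*
$$N\le\min\Big\{\frac1{(\rho-\varepsilon)^2},\ 1+\Big(\frac{2\log n+1/2}{\rho-\varepsilon}\Big)^{2/3}\Big\}\tag{4}$$
*iterations. The whole run contains at most $1+(2\log n+1/2)/\varepsilon^2$ inner steps.*

Since $N$ is an integer, for all small enough $\varepsilon$ the bound (4) holds with $\rho$ in place of $\rho-\varepsilon$. It is then at most (2) for every $n$ and $\gamma$. For $n=10^6$ and $R/\mu=10^3$, the bound (2) exceeds $10^6$, while (4) is below $10^3$.

The usual descent lemma guarantees progress of order $\|h_t\|^2$. The next lemma gives progress of order $\|h_t\|$, because the change of weights cancels the curvature along the new direction.

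**Lemma 4.2.** *Let $v\perp V_t$ be a unit vector and $V_{t+1}=V_t+\operatorname{span}\{v\}$. For every $\theta$,*
$$F_{t+1}(\theta+\tfrac12v)\le F_t(\theta)+\tfrac12\nabla F_t(\theta)^\top v.$$

*Proof.* The function $\log(1-x)+x+x^2$ vanishes at $0$ and has derivative $x(1-2x)/(1-x)$. It is therefore nonnegative on $[-\frac12,\frac12]$, which means that $e^{-x-x^2}\le1-x$ there.

Put $x_i=\frac12z_i^\top v\in[-\frac12,\frac12]$, and let $p$ be the weights of $F_t$ at $\theta$. Since $\frac14\|P_{t+1}z_i\|^2=\frac14\|P_tz_i\|^2+x_i^2$,
$$F_{t+1}(\theta+\tfrac12v)-F_t(\theta)=\log\sum_ip_ie^{-x_i-x_i^2}\le\log\Big(1-\sum_ip_ix_i\Big)\le-\sum_ip_ix_i.$$
The right-hand side equals $\frac12\nabla F_t(\theta)^\top v$. ∎

We also use Hölder's inequality in the following form. For $b_0,\dots,b_{t-1}>0$,
$$t^{3/2}=\Big(\sum_sb_s^{2/3}b_s^{-2/3}\Big)^{3/2}\le\Big(\sum_sb_s\Big)\Big(\sum_sb_s^{-2}\Big)^{1/2}.\tag{5}$$

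*Proof of Theorem 4.1.* Suppose that iteration $t$ is started. Then $\theta_t$ is not a separator, so $\|P_tg_t\|\le\varepsilon$. Since $g_t$ is a convex combination of the $z_i$,
$$\|h_t\|\le\|g_t\|\le1,\qquad h_t^\top\theta_*\ge g_t^\top\theta_*-\varepsilon\ge\rho-\varepsilon>0.\tag{6}$$
Thus $v_{t+1}$ is well defined. We have $g_t^\top v_{t+1}=\|h_t\|$, so Lemma 4.2 gives
$$F_{t+1}(\theta_t+\tfrac12v_{t+1})\le F_t(\theta_t)-\tfrac12\|h_t\|.$$

Next, $\nabla^2F_{t+1}\preceq\sum_ip_iz_iz_i^\top\preceq I$, so each inner step decreases $F_{t+1}$ by at least $\varepsilon^2/2$. The current value of the potential therefore never increases during the run. It starts at $F_0(0)=\log n$, and it is at least $-1/4$ at every point that is not a separator. Every inner step starts at such a point, which proves the bound on their number. In particular, every inner loop ends, and
$$F_t(\theta_t)\le\log n-\frac12\sum_{s<t}\|h_s\|.\tag{7}$$

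The vectors $v_1,\dots,v_t$ are orthonormal. Bessel's inequality and (6) give
$$1\ge\sum_{s<t}(v_{s+1}^\top\theta_*)^2\ge(\rho-\varepsilon)^2\sum_{s<t}\|h_s\|^{-2}.\tag{8}$$
As $\|h_s\|\le1$, this proves the first bound in (4).

By (5) and (8), $\sum_{s<t}\|h_s\|\ge(\rho-\varepsilon)t^{3/2}$. Substituting into (7) and using $\|P_tz_i\|\le1$ proves (3). Finally, $\theta_{N-1}$ is not a separator, so the left-hand side of (3) is at least $1/n$ for $t=N-1$. This gives the second bound in (4). ∎

**Arithmetic cost.** The directions lie in the span of the data, so $N\le\min\{n,d\}$. An inner step costs $O(nN)$ operations in the basis $v_1,v_2,\dots$. With $\varepsilon=\rho/2$, the run costs $O(Nn(d+R^2\log n/\mu^2))$ operations and $O((n+d)N)$ extra memory. When $d\ge R^2\log n/\mu^2$, an iteration costs $O(nd)$ on average, as for LR+GD on dense data.

**Origin of the ingredients.** Optimizing over all past directions is the idea behind conjugate gradients, sequential subspace optimization (Narkiss and Zibulevsky 2005), and totally corrective boosting (Kivinen and Warmuth 1999). The inequality $e^{-x-x^2}\le1-x$ underlies the Prod algorithm of Cesa-Bianchi, Mansour, and Stoltz (2007). Steps of constant length lead to the exponent $2/3$ in ball acceleration (Carmon et al. 2020). Karmarkar, O'Carroll, and Sidford (2026a) charge directions of high curvature to progress in learning the matrix. What we add is the term $\frac14\|P_tz_i\|^2$, which does this accounting inside the loss at a total cost of $1/4$.

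## 5 Orthogonal Perceptron is an Optimal Method

We now show that the factor $(\log n)^{2/3}$ cannot be avoided. We use the telescoping resisting oracle of Kornowski and Shamir (2026), but replace their Gaussian vectors with vertices of polytopes, in the spirit of Beck and Fiala (1981). A set of unrevealed samples then shrinks geometrically. This resembles the fixed dataset of Zhang et al. (2025), except that the rate is tunable and the set adapts to the queries.

**Theorem 5.1.** *Let $T\ge1$ be an integer, $\delta\in(0,\frac12]$, $d\ge2T+2$, and $(1-\delta)^Tn>T^2$. For every deterministic method that makes at most $T$ queries, there is a dataset of $n$ samples, with norms at most $R$ and margin at least $R\delta/(2\sqrt T)$, on which its output does not solve (1).*

*Proof.* We may assume that the method makes exactly $T$ queries. Put $q=1-\delta$, $r_1=\mathbf 1\in\mathbb R^n$, and $w_0=0$.

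*Construction.* On receiving query $(p_t,x_t)$, choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and $x_1,\dots,x_t$. Define
$$U_t=\{i:r_{t,i}=1\},\qquad Q_t=\{w\in\mathbb R^n:\ 0\le w\le r_t,\ \ p_s^\top w=\delta\,p_s^\top r_t\text{ for all }s\le t\}.$$
The polytope $Q_t$ contains $\delta r_t$. Let $w_t$ be a vertex of $Q_t$ that minimizes $\sum_{i\in U_t}w_i$. Set
$$r_{t+1}=r_t-w_t\ge0,\qquad c_t=w_t-qw_{t-1},$$
and answer the query using the matrix $\frac1{\sqrt2}\sum_{s\le t}c_su_s^\top$.

When the method outputs $\theta$, choose a unit vector $u_{T+1}$ orthogonal to $u_1,\dots,u_T$, $x_1,\dots,x_T$ and $\theta$. Put $w_{T+1}=\delta r_{T+1}$, $c_{T+1}=w_{T+1}-qw_T$, and
$$Z=\frac1{\sqrt2}\sum_{t=1}^{T+1}c_tu_t^\top.$$
The dataset is $a_i=Ry_iz_i$, with any labels fixed in advance.

*The answers agree with $Z$.* Let $1\le s<t\le T+1$. Then $u_t^\top x_s=0$. Moreover, $p_s^\top w_{t-1}=\delta p_s^\top r_{t-1}$, so $p_s^\top r_t=q\,p_s^\top r_{t-1}$ and
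$$p_s^\top w_t=\delta\,p_s^\top r_t=q\,p_s^\top w_{t-1}.$$
Hence $p_s^\top c_t=0$. The terms added after query $s$ therefore do not change its answer.

*Norms and margin.* The rows of $Z$ satisfy
$$\sqrt2\,z_i=\sum_{t=1}^Tw_{t,i}(u_t-qu_{t+1})+r_{T+1,i}\,\delta u_{T+1}.\tag{9}$$
The coefficients $w_{1,i},\dots,w_{T,i},r_{T+1,i}$ are nonnegative and sum to one. Each of the vectors $u_t-qu_{t+1}$ and $\delta u_{T+1}$ has norm at most $\sqrt2$ and inner product $\delta$ with $u_1+\dots+u_{T+1}$. Thus $\|z_i\|\le1$, and the margin of the $z_i$ is at least $\delta/\sqrt{2(T+1)}\ge\delta/(2\sqrt T)$.

*The output is not a separator.* The polytope $Q_t$ is a box intersected with $t$ linear equations. So its vertex $w_t$ has at most $t$ coordinates with $0<w_{t,i}<r_{t,i}$. Comparison with $\delta r_t$ gives $\sum_{i\in U_t}w_{t,i}\le\delta|U_t|$, so at most $\delta|U_t|$ indices in $U_t$ have $w_{t,i}=1$. All remaining indices of $U_t$ belong to $U_{t+1}$. Therefore $|U_{t+1}|\ge q|U_t|-t$, and
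$$|U_{T+1}|\ge q^Tn-T^2>0.$$
For $i\in U_{T+1}$, equation (9) gives $z_i=\delta u_{T+1}/\sqrt2$. Hence $z_i^\top\theta=0$. ∎

For $n\ge3T^2$, the choice $\delta=1/(2T)$ gives margin $R/(4T^{3/2})$. This already removes the logarithmic loss from the Euclidean bound of Kornowski and Shamir. With more samples we can take $\delta$ larger.

**Corollary 5.2.** *Let $0<\mu\le R$, $n\ge\max\{2,R^2/\mu^2\}$, and $d\ge T_*/8+2$. Consider all datasets with norms at most $R$ and margin at least $\mu$. Every deterministic method that solves (1) on this class needs more than $T_*/16$ queries in the worst case, and Orthogonal Perceptron needs $O(T_*)$.*

*Proof.* The upper bound is Theorem 4.1 with $\varepsilon=\mu/(2R)$ and two queries per iteration.

For the lower bound, let $T=\lfloor T_*/16\rfloor$. At least one query is needed, so assume $T\ge1$. Put $\delta=2\rho\sqrt T$, where $\rho=\mu/R$. From $T\le1/(16\rho^2)$ we get $\delta\le\frac12$. From $T^{3/2}\le\log n/(64\rho)$ we get
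$$(1-\delta)^Tn\ge e^{-2\delta T}n=e^{-4\rho T^{3/2}}n\ge n^{15/16}.$$
On the other hand, $1/\rho\le\sqrt n$ and $\log n\le3n^{1/8}$, so
$$T^2\le(3n^{5/8})^{4/3}/256<n^{5/6}.$$
Theorem 5.1 applies and gives margin at least $R\delta/(2\sqrt T)=\mu$. ∎

## 6 Logistic Gradients Suffice up to Logarithmic Factors

Orthogonal Perceptron changes its loss at every iteration. If we accept extra logarithmic factors, we can keep the logistic gradient and change only the rule for the step. Starting from $V_0=\{0\}$, let
$$\theta_t=\arg\min_{\theta\in V_t}\Big\{f(\theta)+\frac\lambda2\|\theta\|^2\Big\},\qquad V_{t+1}=V_t+\operatorname{span}\{\nabla f(\theta_t)\}.\tag{Subspace LR+GD}$$
The parameter $\lambda>0$ only ensures that the minimizer exists, and it may be arbitrarily small. This is a first-order batch method in the sense of Zhang et al. (2025). As before, the subproblem depends only on stored columns, so an iteration uses two products with the data.

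**Theorem 6.1** (proof in Appendix B). *Let Assumption 1.1 hold, $D=R\log(8n)/\mu$, and $0<\lambda\le R^2/(4nD^2)$. Subspace LR+GD solves (1) after at most*
$$\big(24\,D\,\log_2(2n)\,\log_2(4D)\big)^{2/3}=\widetilde O\big((R/\mu)^{2/3}\big)$$
*iterations.*

## 7 Orthogonal Steps Also Maximize the Margin

Tyurin (2024) points out that the perceptron limit of LR+GD need not return the max-margin solution. In our method, a norm constraint restores this property. Given an accuracy $\varepsilon\in(0,1)$, put
$$B=\log n+\tfrac54,\qquad D=\max\{27,\,2B/\varepsilon\},\qquad T=\lceil18D^{2/3}\rceil.$$
Keep steps 1 and 2 of Orthogonal Perceptron, but let each $\theta_t$ be a minimizer of $F_t$ over
$$\{\theta\in V_t:\ \|\theta\|^2\le D^2+t/4\}.$$
Stop only when $t=T$ or $h_t=0$, and return $x=\theta_t/(D+1)$.

**Theorem 7.1** (proof in Appendix C). *Under Assumption 1.1, this method makes $O((\log n/\varepsilon)^{2/3})$ queries. Its output satisfies $\|x\|\le1$ and $\min_iy_ia_i^\top x\ge\mu-\varepsilon R$.*

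Such an output is a separator when $\mu\ge2\varepsilon R$. By Corollary 5.2, the query bound is therefore optimal in high dimension whenever $\varepsilon\le\frac12$ and $\log n\le\varepsilon^{-2}\le n$.

## 8 Conclusion

**1.** In high dimension and for $n\ge R^2/\mu^2$, the deterministic query complexity of (1) is $\Theta(\min\{R^2/\mu^2,(R\log n/\mu)^{2/3}\})$.

**2.** The rate $R^2/\mu^2$ of Normalized LR+GD is optimal only when $n$ is exponentially large in $R^2/\mu^2$.

**3.** The same logistic gradients give $\Theta(nR^2/\mu^2)$ iterations with a very large constant step, and $\widetilde O((R/\mu)^{2/3})$ with a search over their span.

## 9 Future Work

**Randomization and small datasets.** Our lower bound covers only deterministic methods. We also do not determine the exact logarithmic factor for all $n<R^2/\mu^2$.

**Running time and memory.** Our optimality claim concerns products with the data. We do not improve the randomized running times of Karmarkar, O'Carroll, and Sidford (2026b), and Sections 6 and 7 assume exact solutions of the subproblems. We have not tested the methods numerically. It would be useful to know whether a few stored directions suffice.

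## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\log$ | natural logarithm |
| $z_i$, $\rho$ | $y_ia_i/R$ and $\mu/R$ |
| $P_t$ | orthogonal projector onto $V_t$ |
| $O,\Omega,\Theta$ | bounds up to universal constants |
| $\widetilde O,\widetilde\Theta$ | bounds up to polylogarithmic factors |

## Appendix B: Proof of Theorem 6.1

Without the correction term of Lemma 4.2, we must bound the total curvature along the new directions. We do this with the dyadic argument of the Rademacher–Menshov inequality.

After multiplying the iterates by $R$, the point $\theta_t$ minimizes
$$\Phi(\theta)=\sum_i\ell(z_i^\top\theta)+\frac\nu2\|\theta\|^2,\qquad \nu=\frac{n\lambda}{R^2}\le\frac1{4D^2},$$
over $V_t$. Suppose that none of $\theta_0,\dots,\theta_{T-1}$ is a separator. We bound $T$. Write
$$\Phi_t=\Phi(\theta_t),\qquad g_t=-\nabla\Phi(\theta_t),\qquad\sigma_{t,i}=(1+e^{z_i^\top\theta_t})^{-1}.$$
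The values $\Phi_t$ are nonincreasing, and $\log2\le\Phi_t\le n\log2$ for $t<T$. Also, $g_t\in V_{t+1}$ and $g_t\perp V_t$. Finally, $\sum_i\sigma_{t,i}\le\Phi_t$, because $\sigma_{t,i}\le-\log(1-\sigma_{t,i})=\ell(z_i^\top\theta_t)$.

**Step 1: orthogonality.** For $t<T$,
$$\Phi(D\theta_*)\le ne^{-\rho D}+\nu D^2/2\le\tfrac14\le\Phi_t/2.$$
Convexity and $g_t\perp\theta_t$ give $\Phi_t/2\le Dg_t^\top\theta_*$. In particular $g_t\neq0$, and the vectors $v_{t+1}=g_t/\|g_t\|$ are orthonormal. With $b_t=\|g_t\|/\Phi_t$, Bessel's inequality gives
$$\sum_{t<T}b_t^{-2}\le4D^2.\tag{10}$$
Put $s_{t,i}=z_i^\top v_{t+1}$. Since $v_{t+1}\perp\theta_t$, we have $\|g_t\|=\sum_i\sigma_{t,i}s_{t,i}\le\Phi_t$. Thus $b_t\le1$, and (10) implies $T\le4D^2\le1/\nu$.

**Step 2: descent.** For $\sigma=(1+e^m)^{-1}$ and $|u|\le1$,
$$\ell(m+u)-\ell(m)=\log\big(1+\sigma(e^{-u}-1)\big)\le\sigma(-u+u^2).$$
For $\eta\in(0,1]$ we have $\Phi_{t+1}\le\Phi(\theta_t+\eta v_{t+1})$, and hence
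$$\eta\|g_t\|\le\Phi_t-\Phi_{t+1}+\eta^2\sum_i\sigma_{t,i}s_{t,i}^2+\frac{\nu\eta^2}2.\tag{11}$$

**Step 3: movement of the weights.** Let $\sigma'=(1+e^{m'})^{-1}$. A direct calculation, followed by the bound of squared Hellinger distance by relative entropy, gives
$$\ell(m')-\ell(m)-\ell'(m)(m'-m)=\sigma\log\frac\sigma{\sigma'}+(1-\sigma)\log\frac{1-\sigma}{1-\sigma'}\ge(\sqrt\sigma-\sqrt{\sigma'})^2.$$
For $t'\le t$, the vector $\theta_{t'}-\theta_t\in V_t$ is orthogonal to $\nabla\Phi(\theta_t)$. So $\Phi_{t'}-\Phi_t$ equals the Bregman divergence of $\Phi$ between these points. Dropping its nonnegative quadratic part and writing $x_t=(\sqrt{\sigma_{t,i}})_{i\in[n]}$, we obtain
$$\|x_t-x_{t'}\|^2\le\Phi_{t'}-\Phi_t.\tag{12}$$

Let $I\subseteq\{0,\dots,T-1\}$ be an interval with first element $t_0$. Put $J=\lceil\log_2T\rceil$ and $K=J+1$. For $0\le j<J$, let $\mathcal D_j$ be the list of increments $x_{t_0+(k+1)2^j}-x_{t_0+k2^j}$, $k\ge0$, with both indices in $I$. By (12), the squared norms in each list sum to at most $\Phi_{t_0}$.

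For $t\in I$, the binary expansion of $t-t_0$ writes $x_t$ as $x_{t_0}$ plus at most one increment from each list. The Cauchy–Schwarz inequality in each coordinate gives
$$\sum_i\max_{t\in I}\sigma_{t,i}\le K\Big(\|x_{t_0}\|^2+\sum_{j<J}\sum_{\xi\in\mathcal D_j}\|\xi\|^2\Big)\le K^2\Phi_{t_0}.$$
Since $\sum_ts_{t,i}^2\le\|z_i\|^2\le1$, it follows that
$$\sum_{t\in I}\sum_i\sigma_{t,i}s_{t,i}^2\le K^2\Phi_{t_0}.\tag{13}$$

**Step 4: summation.** Sum (11) over $I$ with $\eta=1/K$. By (13) and $\nu T\le1$,
$$\frac1K\sum_{t\in I}\|g_t\|\le2\Phi_{t_0}+\frac12\le3\Phi_{t_0}.$$
Partition $\{0,\dots,T-1\}$ according to the value of $\lfloor\log_2(\Phi_0/\Phi_t)\rfloor$. This gives at most $\log_2(2n)$ intervals, and $\Phi_t\ge\Phi_{t_0}/2$ on each of them. Hence $\sum_{t<T}b_t\le6K\log_2(2n)$. By (5) and (10),
$$T^{3/2}\le12DK\log_2(2n).$$
Finally, $K\le2+\log_2T\le2\log_2(4D)$, which proves the theorem. ∎

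## Appendix C: Proof of Theorem 7.1

Each iteration uses two queries, so only the claims about $x$ need proof. Since $D\ge27$, we have $T\le8D$. Thus $x_t:=\theta_t/(D+1)$ satisfies $\|x_t\|\le1$ for all $t\le T$.

Define $\Delta_t=F_t(\theta_t)-\log n+\rho D$. The inequality $F_t(\theta_t)\ge-z_i^\top\theta_t-\frac14$ and $\rho\le1$ give $z_i^\top\theta_t\ge\rho(D+1)-\Delta_t-B$. Hence
$$\min_iz_i^\top x_t\ge\rho-\frac{2\max\{\Delta_t,B\}}D.\tag{14}$$
It suffices to show that $\Delta_t\le B$ at the last iterate.

We have $F_t(D\theta_*)\le\log n-\rho D$. The point $DP_t\theta_*$ is feasible in the problem defining $\theta_t$, so $g_t^\top(DP_t\theta_*-\theta_t)\le0$. By convexity,
$$\Delta_t\le F_t(\theta_t)-F_t(D\theta_*)\le g_t^\top(D\theta_*-\theta_t)\le Dh_t^\top\theta_*.\tag{15}$$
If the method stops with $h_t=0$, we are done. Otherwise $\theta_t+\frac12v_{t+1}$ is feasible at time $t+1$, because $v_{t+1}\perp\theta_t$. Lemma 4.2 then gives
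$$\Delta_{t+1}\le\Delta_t-\tfrac12\|h_t\|.\tag{16}$$

Suppose that $\Delta_T>B$, so that $\Delta_t>B$ for all $t\le T$. Put
$$e_t=\frac{\Delta_t}{\rho D},\qquad E_t=1-\|P_t\theta_*\|^2,\qquad S_t=e_t+E_t.$$
Both $e_t$ and $E_t$ are nonincreasing, $S_t>0$, and $S_0=2$.

Let $\hat z$ be the point of least norm in the convex hull of the $z_i$. Then $\hat z^\top\theta_*\ge\rho$. Also $z_i^\top\hat z\ge\|\hat z\|^2$ for all $i$, so $\|\hat z\|\le\rho$. Therefore $\hat z=\rho\theta_*$, and (14) yields
$$\|P_t\theta_*\|\ge\theta_*^\top x_t\ge1-2e_t.$$
It follows that $E_t\le2(1-\|P_t\theta_*\|)\le4e_t$, so $S_t\le5e_t$.

Since $(v_{t+1}^\top\theta_*)^2=E_t-E_{t+1}$, inequalities (15) and (16) give, for $t<T$,
$$\frac{S_t}5\le e_t\le2D(e_t-e_{t+1})\sqrt{E_t-E_{t+1}}\le2D(S_t-S_{t+1})^{3/2}.$$
By concavity of the cube root,
$$S_t^{1/3}-S_{t+1}^{1/3}\ge\frac{S_t-S_{t+1}}{3S_t^{2/3}}\ge\frac1{3(10D)^{2/3}}.$$
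Summing over $t<T$ gives $T\le3\cdot2^{1/3}(10D)^{2/3}<18D^{2/3}$, which contradicts the choice of $T$. ∎
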